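\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Continuum Limits of Diffusion Distances\\ Below the Connectivity Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how the bandwidth $\sigma$ and the time $t$ interact in Gaussian kernel diffusion distances on $n$ random points. The points are drawn from any continuous positive density $p$ on a closed manifold of dimension $d\ge2$. There are three large-sample limits. If $n\sigma^d\to\infty$, however slowly, the limit is the classical Fokker--Planck diffusion, so the usual logarithmic connectivity condition is unnecessary. If $n\sigma^d$ has a finite positive limit, a homogenized diffusion appears. If $n\sigma^d\to0$, time selects a density level $\ell$: the walk is in equilibrium on each component of $\{p>\ell\}$ and is frozen on $\{p<\ell\}$. The limits hold uniformly in the starting point down to an explicit bandwidth of order $n^{-1/d}(\log n)^{1/d-1/2}$, and the constant in this threshold is sharp. In the third regime, diffusion distances recover the density cluster tree and a variant of the LUND algorithm is consistent for overlapping clusters, although the leading eigenvectors are asymptotically constant away from the minima of $p$.
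\end{abstract}

\section{Introduction}

Clustering by diffusion involves two scales. A bandwidth $\sigma$ fixes the length of one step of a random walk on the data, and a time $t$ fixes the number of steps. \citet{MM} showed that intermediate times can reveal \emph{mesoscopic equilibria}, in which the walk has mixed inside each cluster but not between clusters. Their algorithm, learning by unsupervised nonlinear diffusion (LUND), is built on this observation.

Their guarantees assume that the transition matrix is nearly reducible. They left open how such equilibria arise from a sampling distribution, and how $\sigma$ and $t$ are related for clustered data. In the classical continuum limit only $t\sigma^2$ matters. Their experiments did not follow such a rule, and suggested that each cluster has its own time scale.

We answer these questions in the large-sample limit. The key range of bandwidths lies below the connectivity scale $(\log n/n)^{1/d}$. There a compactly supported kernel gives a disconnected graph, but the Gaussian kernel does not.

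\subsection{Major Contributions and Outline}

The first contribution is \emph{a classification of the continuum limits of diffusion distances} (Theorems \ref{thm:diff} and \ref{thm:tree}). The classical limit holds whenever $n\sigma^d\to\infty$. When $n\sigma^d\to0$, the classical relation between the parameters is replaced by
\begin{equation}\label{eq:law}
\log t\approx\frac2d\log n+\Big(\frac{\ell_c}{n\sigma^d\,\ell}\Big)^{2/d}.
\end{equation}
Here $\ell_c$ is the critical intensity of continuum percolation, and $\ell$ is the density level whose clusters are in equilibrium at time $t$.

The second is \emph{the sharp bandwidth threshold} for these limits to hold from every starting point (Theorem \ref{thm:sharp}). Such uniformity is needed to control the worst-case within-cluster and between-cluster distances on which LUND depends.

The third is \emph{performance guarantees without a separation assumption}. The valleys between clusters may be arbitrarily shallow.

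Section \ref{sec:back} gives background. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:analysis} proves the limit theorems, and Section \ref{sec:guar} derives the guarantees. Section \ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{Background on Diffusion Distances}

For a set $X\subset\R^D$ of $n$ points, let $W(x,y)=e^{-|x-y|^2/\sigma^2}$, including $W(x,x)=1$. Put
\[
\deg(x)=\sum_yW(x,y),\quad V=\sum_x\deg(x),\quad P(x,y)=\frac{W(x,y)}{\deg(x)},\quad \pi(x)=\frac{\deg(x)}V .
\]
Norms and inner products of functions on $X$ are taken with respect to $\pi$. Note that $\pi(x)\ge n^{-2}$. The operator $\Delta=I-P$ has orthonormal eigenvectors $\psi_k$, and its eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ lie in $[0,1]$ because $W$ is positive semidefinite. Its Dirichlet form is
\[
\E(f)=\langle f,\Delta f\rangle=\frac1{2V}\sum_{x,y}W(x,y)(f(x)-f(y))^2 .
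\]
The heat kernel is $k_t(x,y)=P^t(x,y)/\pi(y)$. The \emph{diffusion distance} \citep{CL} is
\[
D_t(x,y)=\|k_t(x,\cdot)-k_t(y,\cdot)\|_2=\big(k_{2t}(x,x)+k_{2t}(y,y)-2k_{2t}(x,y)\big)^{1/2}.
\]
It is nonincreasing in $t$ and is at least $\sum_u|P^t(x,u)-P^t(y,u)|$.

\subsection{Background on Percolation and Homogenization}

Let $\Pi$ be a Poisson process of intensity $\ell$ on $\R^d$, $d\ge2$. An \emph{$r$-path} is a sequence of points with steps of length at most $r$, and $r$-components are defined accordingly. Let $\ell_c\in(0,\infty)$ be the critical intensity for an unbounded $1$-component. The critical radius at intensity $\ell$ is then
\[
r(\ell)=(\ell_c/\ell)^{1/d}.
\]
Write $Q(v,s)=v+[-s,s]^d$, let $\omega_d$ be the volume of the unit ball, and let $\gamma_d=\int_{\R^d}e^{-|u|^2}du$. We use four published facts.

\begin{itemize}
\item[(F1)] If $r<r(\ell)$, the probability that a given unit cube meets an $r$-component of diameter above $s$ is at most $Ce^{-cs}$ \citep[Section 10.1]{Pbook}.
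\item[(F2)] If $r>r(\ell)$, there is a unique unbounded $r$-component $\Gamma$. With probability at least $1-Ce^{-cs}$, $\Gamma$ meets $Q(0,s)$, and all points of $\Pi\cap Q(0,s)$ whose component leaves $Q(0,2s)$ are joined to each other by $r$-paths inside $Q(0,2s)$.\footnote{With this probability the graph induced on $Q(0,s)$ has a crossing component and no other component of diameter $s/4$ or more; see \citet{PP} and \citet[Section 10.3]{Pbook}. Applying this at the scales $s,2s,4s,\dots$ gives (F2).}
\item[(F3)] For $N$ uniform points on the flat unit torus, the least $r$ for which they form one $r$-component satisfies $N\omega_dr^d/\log N\to1$ in probability \citep{P97}.
\end{itemize}

For the last fact, let measures $\nu_n$ converge vaguely to $\nu$. Say that $f_n\in L^2(\nu_n)$ \emph{converges} to $f\in L^2(\nu)$ if for each $\delta>0$ some compactly supported continuous $g$ has $\|f-g\|_{L^2(\nu)}\le\delta$ and $\limsup\|f_n-g\|_{L^2(\nu_n)}\le\delta$. Forms $\E_n$ \emph{$\Gamma$-converge} to $\E_*$ if $f_n\to f$ implies $\liminf\E_n(f_n)\ge\E_*(f)$, and every $f$ has a \emph{recovery sequence} $f_n\to f$ with $\E_n(f_n)\to\E_*(f)$.

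\begin{itemize}
\item[(F4)] There is a number $a(\ell)>0$ such that, almost surely as $\eps\to0$, the forms
\[
\tfrac12\eps^{d-2}\sum_{x,y\in\Pi}e^{-|x-y|^2}(f(\eps x)-f(\eps y))^2\quad\text{on }L^2\Big(\eps^d\sum_{x\in\Pi}\delta_{\eps x}\Big)
\]
$\Gamma$-converge to $a(\ell)\int|\nabla f|^2$, with domain $H^1(\R^d)$.
\end{itemize}
\citet{Fhom} proves strong convergence of the resolvents, which implies (F4) by \citet{KS}. Positivity of $a$ is in \citet{CFP}. Restricting recovery sequences to a thinning of $\Pi$ shows that $a$ is nondecreasing. Smooth test functions show that $a(\ell)\le\gamma_d\ell^2/4$.

\section{Data Model and Overview of Main Results}\label{sec:main}

Let $M\subset\R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. Let $\mu$ be a probability measure on $M$ with continuous density $p$ and $p_{\min}=\min p>0$. The set $X$ consists of $n$ independent samples from $\mu$. Balls $B(z,\rho)\subset M$ are open and use the ambient distance. The bandwidth is deterministic, and \emph{throughout we assume $\sigma\le n^{-c_0}$ for some $c_0>0$}. Set
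\[
L=n^{1/d},\qquad m_n=n\sigma^d,\qquad \beta=m_n^{-2/d},\qquad\text{so that}\quad W(x,y)=e^{-\beta L^2|x-y|^2}.
\]
Limits of random quantities are in probability as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Uniform convergence is governed by the condition
\begin{equation}\tag{U}
\limsup_{n\to\infty}\beta/\beta_*<1,\qquad\text{where}\quad\beta_*=\tfrac2d(\omega_dp_{\min})^{2/d}(\log n)^{1-2/d}.
\end{equation}

\subsection{Summary of Main Results}

For $m\in(0,\infty]$ define
\[
w_m=\gamma_dp^2+p/m,\qquad a_m=a(mp)/m^2\ \ (m<\infty),\qquad a_\infty=\gamma_dp^2/4 .
\]
Let $Z=\int w_m$ and $d\pi_m=Z^{-1}w_m\,d\mathrm{vol}$. The form $\E_m(f)=Z^{-1}\int a_m|\nabla f|^2$ on $H^1(M)\subset L^2(\pi_m)$ corresponds to the operator $-w_m^{-1}\operatorname{div}(a_m\nabla)$. Write $\lambda_k^m$ for its eigenvalues and $k^m_\tau$ for its heat kernel with respect to $\pi_m$. For $m=\infty$ this is the classical operator $-\frac14p^{-2}\operatorname{div}(p^2\nabla)$.

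\begin{thm}[Diffusive limits]\label{thm:diff}
Suppose $m_n\to m\in(0,\infty]$ and {\rm(U)} holds. If $m<\infty$, suppose that $a$ is continuous at $mp(z)$ for almost every $z$. Then $\lambda_k/\sigma^2\to\lambda_k^m$ for each $k$. If $t\sigma^2\to\tau\in(0,\infty)$, then
\[
\max_{x,y\in X}|k_t(x,y)-k^m_\tau(x,y)|\to0 .
\]
In particular, $D_t$ converges uniformly over all pairs of sample points.
\end{thm}

Here (U) is automatic if $d\ge3$ or $m=\infty$. For $d=2$ it reads $\omega_2p_{\min}m>1$. Since $a$ is monotone, the continuity assumption excludes at most countably many $m$, and none if the level sets of $p$ are null. For finite $m$ we have $a_m\le a_\infty$ and $w_m>w_\infty$, so the nonzero eigenvalues are strictly smaller than the classical ones.

The third limit involves the \emph{cluster tree} of $p$, the family of components of the sets $\{p>\ell\}$ \citep{H81}. The \emph{merge height} $h(x,y)$ is the supremum, over paths from $x$ to $y$, of the minimum of $p$ on the path. Thus $x,y$ share a component of $\{p>\ell\}$ exactly when $h(x,y)>\ell$.

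Call $\ell>0$ \emph{regular} if $\mu(p=\ell)=0$ and no $x,y\in\{p>\ell\}$ have $h(x,y)=\ell$. All but countably many levels are regular, since an offending pair can be moved into a fixed countable dense set. Define
\[
T(\ell)=L^2e^{\beta r(\ell)^2},
\]
and say that integers $t=t_n$ have \emph{level} $\ell$ if $t=T(\ell)e^{o(\beta)}$. This is the precise form of \eqref{eq:law}.

\begin{thm}[Cluster tree limit]\label{thm:tree}
Suppose $\beta\to\infty$ and $\beta=o(\log n)$. Let $t$ have a regular level $\ell$, let $U$ be a component of $\{p>\ell\}$, and let $\rho>0$.
\begin{enumerate}
\item[(a)] On average over the starting point, the walk is mixed on $U$ and frozen on $\{p<\ell\}$:
\[
\sup_{\|g\|_2\le1}\Big\|\one_U\Big(P^tg-\frac{\langle g,\one_U\rangle}{\mu(U)}\Big)\Big\|_1\to0,\qquad
\sum_{x:\,p(x)<\ell}\pi(x)P^t\big(x,B(x,\rho)^c\big)\to0 .
\]
\item[(b)] If {\rm(U)} holds, then for all compact $A\subset U$ and $A'\subset\{p<\ell\}$,
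\[
\max_{x\in X\cap A}\Big\|k_t(x,\cdot)-\frac{\one_U}{\mu(U)}\Big\|_2\to0,\qquad
\max_{x\in X\cap A'}P^t\big(x,B(x,\rho)^c\big)\to0 .
\]
\end{enumerate}
The statements about $\{p<\ell\}$ also hold when $\{p>\ell\}$ is empty.
\end{thm}

By (b), uniformly on compact subsets of $\{p>\ell\}$, $D_t\to0$ within a component and $D_t^2\to1/\mu(U)+1/\mu(U')\ge4$ between components $U\ne U'$. For example, (b) applies to $\sigma=n^{-1/d}(\log\log n)^{-1/2}$ for every $p$ and every $d\ge3$. For $d=2$ only (a) applies, and the next result shows that this is unavoidable.

\begin{thm}[Sharpness]\label{thm:sharp}
Suppose $\liminf\beta/\beta_*>1$. There is $\rho>0$ such that, for every $C$, w.h.p.\ some $x,y\in X$ with $|x-y|\ge\rho$ satisfy $D_t(x,y)\ge n^{1/3}$ for all $t\le CL^2e^{C\beta}$.
\end{thm}

This range contains all the times in Theorems \ref{thm:diff} and \ref{thm:tree}. So uniform convergence fails in Theorem \ref{thm:diff}, and in Theorem \ref{thm:tree}(b) at every level below $p_{\min}$.

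\subsection{Comparisons with Related Work}

\subsubsection{Comparison with Near Reducibility}
The bounds of \citet{MM} and \citet{MP} contain a term $t\delta$, where $\delta/2$ is the largest one-step probability of leaving a cluster. Suppose $1\ll\beta\ll\beta_*$. The sample is connected at distance $C(\log n/n)^{1/d}$, so every nontrivial partition has $\delta\ge n^{-o(1)}$, while $t\ge n^{2/d}$. The equilibria of Theorem \ref{thm:tree} therefore occur when $t\delta\to\infty$, outside the reach of those bounds.

\subsubsection{Comparison with Spectral Convergence}
The general convergence theory for graph Laplacians requires $m_n\gg\log n$ \citep{GGHS}. The results of \citet{DWW} and \citet{CW} for the Gaussian kernel, and the uniform estimates of \citet{CGL}, require $m_n$ to grow like a power of $n$. Cheng and Wu raise the question of relaxing this. \citet{AV} obtain optimal rates at bounded degree, for a compactly supported kernel on the giant component of a homogeneous Poisson process. Theorem \ref{thm:diff} gives no rate, but it allows any continuous positive density, discards no sample point, and reaches the exact threshold.

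\subsubsection{Comparison with Density-Based Methods}
Single linkage is only fractionally consistent for the cluster tree \citep{H81}. Consistent estimators use density estimates based on many neighbors \citep{CD,EBW}. \citet{PePu} apply spectral clustering after deleting points of low estimated density. \citet{Has} relates diffusion and density hierarchies under a hypothesis of fast mixing and slow leakage. In Theorem \ref{thm:tree} the graph is unmodified, and both properties are proved from the sampling model.

\subsubsection{Comparison with Hopping Models}
That a percolation threshold determines conductivity is the critical path principle of \citet{AHL}, made rigorous for stationary media by \citet{Fmott}. Lemma \ref{lem:cut} uses test functions in that spirit. \citet{CF} showed that isolated points cause a transition in the mixing time of such walks; (U) locates the corresponding transition here. \citet{CFJ} found equilibration between barriers in one dimension. Our use of Moser iteration with moment bounds follows \citet{ADS}, and interpolation by kernel smoothing goes back to \citet{BIK}.

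\section{Analysis of Diffusion Processes on Samples}\label{sec:analysis}

Constants $C,c$ do not depend on $n$, and $O_P(1)$ denotes a tight sequence. When $\beta\to\infty$, such a factor is w.h.p.\ at most $e^{\eps\beta}$ for each $\eps>0$.

\subsection{Degrees and Local Coordinates}

For fixed $b>0$, the sum $\sum_xe^{-b|z-x|^2/\sigma^2}$ has independent terms in $[0,1]$ and mean $O(m_n)$. Its $k$th moment is therefore $O((1+m_n)^k)$, also when $z$ is a sample point, and w.h.p.\ its maximum over $z\in X$ is at most $C(m_n+\log n)$. If $\beta\to\infty$, then $\mathbb E(V-n)=o(n)$, so $\pi(A)\to\mu(A)$ for every Borel set $A$.

Call a pair \emph{long} if $|x-y|\ge\sqrt\sigma$. Long pairs contribute at most $2ne^{-n^{c_0}}\max|f|^2$ to $\E(f)$, which will always be negligible.

Suppose $\beta$ is bounded below. Fix $z\in M$, $\kappa>1$ and $0<\ell_-<p(z)<\ell_+$. A small cube $Q$ centered at $0\in\R^d$ admits a $\kappa$-bi-Lipschitz chart $\varphi:Q\to M$, with $\varphi(0)=z$, in which the density of $\mu$ stays in a compact subinterval of $(\ell_-,\ell_+)$. We identify the sample points in the chart with $Y=L\varphi^{-1}(X)\subset LQ$. Sandwich $X$ between Poisson samples of mean sizes $(1\pm\eps)n$, then thin the smaller and add points to the larger. This couples $Y$ with Poisson processes $\Pi_\pm$ of intensities $\ell_\pm$ on $\R^d$ so that w.h.p.
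\begin{equation}\label{eq:couple}
\Pi_-\cap LQ\subset Y\subset\Pi_+ .
\end{equation}
Let $v(x)\in\mathbb Z^d$ be the lattice point nearest to $x$. Let $N^+_v$ count the $x\in\Pi_+$ with $v(x)=v$, and let $\deg_v$ be the sum of $\deg(x)$ over those in $Y$. Since $\deg_v^k\le(N_v^+)^{2k}+\sum_{v(x)=v}\deg(x)^{2k}$,
\begin{equation}\label{eq:deg}
\frac1n\sum_v\deg_v^k=O_P(1)\qquad\text{for every }k\ge1 .
\end{equation}

\subsection{Sobolev Inequalities}

Put $s_*=2d/(d+1)<2$. Its Sobolev conjugate is $q_*=2d/(d-1)>2$. We shall use the crude bound
\begin{equation}\label{eq:crude}
\|u\|_q^2\le n^{2(1-2/q)}\|u\|_2^2\qquad(2\le q\le\infty).
\end{equation}

\begin{lem}\label{lem:sob}
Suppose $c\le\beta=o(\log n)$, and let $z\in M$ and $r>r(p(z))$. There are a ball $B$ about $z$, a set $B^\circ\subset X\cap B$ and $S=O_P(1)$ such that every $f$ has a constant $c_f$ with
\[
\|\one_{B^\circ}(f-c_f)\|_q^2\le S\,L^2e^{\beta r^2}\E(f).
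\]
{\rm(a)} One can take $q=2$ and $\pi(B\setminus B^\circ)\to0$. {\rm(b)} Under {\rm(U)}, one can take $B^\circ=X\cap B$ and some $q>2$ that does not depend on $z$ or $r$.
\end{lem}

\begin{proof}
Choose the chart so that $r(\ell_-)<r_0<r/\kappa$ for some $r_0$. Let $\Gamma$ be the unbounded $r_0$-component of $\Pi_-$. Let $H_v\ge2$ be the least integer such that the event in (F2), centered at $v$, holds at all integer scales $s\ge H_v$. Then $H_v$ has exponential tails, so $N_v=|\Pi_-\cap Q(v,4H_v)|$ has all moments. W.h.p.\ $H_v\le H:=\lceil\log^2n\rceil$ for all $v\in LQ$.

Let $\xi_v$ be the point of $\Gamma$ nearest to $v$ in the maximum norm. On $\Lambda=\mathbb Z^d\cap\frac12LQ$ define $F(v)=f(\xi_v)$, and let $c_f$ be the mean of $F$. Take $B$ so small that $v(x)\in\Lambda$ for $x\in B$.

\emph{Step 1: the lattice function.} If $v'$ is adjacent to $v$, then $\xi_{v'}\in Q(v,H_v+2)$. So $\xi_v$ and $\xi_{v'}$ are joined by a simple $r_0$-path in $Q(v,4H_v)$. Let $e(y)$ be the sum of $(f(y)-f(y'))^2$ over $y'\in Y$ within distance $r_0$ of $y$. By Cauchy--Schwarz,
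\[
|\nabla F(v)|^2\le CN_v\sum_{y\in Y\cap Q(v,4H_v)}e(y).
\]
If $y\in Q(v,4H_v)$ then $H_v\ge c(1+|y-v|)$, so the sum of $H_v^{-d-1}$ over such $v$ is bounded. Hence
\[
\sum_{v\in\Lambda}\frac{|\nabla F(v)|^2}{N_vH_v^{d+1}}\le C\sum_ye(y)\le CVe^{\beta r^2}\E(f).
\]
Here $|\Lambda|\asymp n$ and $V=O_P(n)$. Every power of $N_vH_v^{d+1}$ has average $O_P(1)$ over $\Lambda$. H\"older's inequality and the Sobolev--Poincar\'e inequality on a lattice box give, for normalized counting measure,
\begin{equation}\label{eq:lattice}
\|F-c_f\|_{L^{q_*}(\Lambda)}^2\le CL^2\|\nabla F\|^2_{L^{s_*}(\Lambda)}\le O_P(1)L^2e^{\beta r^2}\E(f).
\end{equation}
By \eqref{eq:deg} and H\"older's inequality, the same bound holds for $\|\one_B(F\circ v-c_f)\|_q^2$ whenever $q<q_*$.

\emph{Step 2: the remainder.} Let $R=R_n$ satisfy $\beta\kappa^2R^2\le(2/d-3\alpha)\log n$ for some $\alpha>0$. Let $B^\circ$ consist of those $x\in X\cap B$ that are joined to $\xi_{v(x)}$ by an $R$-path in $Y$ staying within distance $\log^4n$ of $x$. W.h.p.\ every ball of radius $\log^4n$ holds at most $\log^Cn$ points of $Y$. This bounds both the length of a simple path of this kind and the number of paths using a given pair. Since $\pi(x)\le C\log n/V$,
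\begin{equation}\label{eq:rem}
\|\one_{B^\circ}(f-F\circ v)\|_2^2\le(\log n)^Ce^{\beta\kappa^2R^2}\E(f)\le n^{-2\alpha}L^2\E(f).
\end{equation}
With \eqref{eq:crude}, this proves the inequality for all $q\in[2,q_*)$ such that $1-2/q\le\alpha$.

For (a), take $\beta\kappa^2R^2=(\log n)/d$, so that $R\to\infty$. A single step suffices unless $\sqrt d(H_{v(x)}+1)>R$. Thus $\pi(B\setminus B^\circ)\to0$, by \eqref{eq:deg} and Cauchy--Schwarz.

For (b), take $R^d=\kappa\log n/(\omega_d\ell_-)$. Then
\[
\beta\kappa^2R^2=\kappa^{2+2/d}\Big(\frac{p_{\min}}{\ell_-}\Big)^{2/d}\frac{\beta}{\beta_*}\cdot\frac2d\log n .
\]
For $\kappa$ near $1$ and $\ell_-$ near $p(z)$, the requirement on $R$ holds with $\alpha$ depending only on $d$ and $\limsup\beta/\beta_*$. The Appendix shows that $B^\circ=X\cap B$ w.h.p.
\end{proof}

When $m_n\to\infty$ percolation is not needed. For $z\in M$, let $g(z)=\sum_xe^{-2|z-x|^2/\sigma^2}$, and give each $x\in X$ the probability $e^{-2|z-x|^2/\sigma^2}/g(z)$. Let $\tilde f(z)$ and $\Var_zf$ be the mean and variance of $f$ under these probabilities, and let $\Sigma(z)$ be the covariance matrix of $x\in\R^D$.

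\begin{lem}\label{lem:dense}
Suppose $m_n\to\infty$. There are random functions $A_n>0$ on $M$, converging in measure to $a_\infty$, with $\int A_n^{-k}=O_P(1)$ for every $k$, such that for all $f$
\begin{equation}\label{eq:sharp}
\int_MA_n|\nabla\tilde f|^2\le(1+o(1))\frac{V}{nm_n}\,\sigma^{-2}\E(f).
\end{equation}
Moreover, $\|f-c_f\|_q^2\le O_P(1)\sigma^{-2}\E(f)$ for some $q>2$, where $c_f$ is the mean of $\tilde f$.
\end{lem}

\begin{proof}
The ambient gradient of $\tilde f$ is $4\sigma^{-2}\operatorname{Cov}_z(f,x)$, so $|\nabla\tilde f|^2\le16\sigma^{-4}\|\Sigma\|\Var_zf$. Next, $2|z-x|^2+2|z-y|^2=|x-y|^2+4|z-\frac{x+y}2|^2$. Also
\[
\int_Me^{-4|z-u|^2/\sigma^2}dz\le(1+o(1))2^{-d}\gamma_d\sigma^d
\]
uniformly in $u\in\R^D$. To see this, project $u$ to $M$ if it is within $\sqrt\sigma$ of $M$; otherwise the integral is negligible. Writing the variance as a sum over pairs gives
\begin{equation}\label{eq:var}
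\int_Mg^2\Var_zf\,dz\le(1+o(1))2^{-d}\gamma_d\sigma^dV\E(f).
\end{equation}
So \eqref{eq:sharp} holds with $A_n=2^d(g/m_n)^2\sigma^2/(16\gamma_d\|\Sigma\|)$. At each $z$, Chebyshev's inequality gives $g/m_n\to2^{-d/2}\gamma_dp$ and $\|\Sigma\|/\sigma^2\to1/4$. Thus $A_n\to a_\infty$.

For the moments, Chernoff's bound gives $\mathbb P(g<cm_n)\le e^{-cm_n}$. Also $g\ge e^{-2u^2}$ outside an event of probability $e^{-cm_nu^d}$. As $d\ge2$ and $m_n\to\infty$, each $\mathbb Eg^{-2k}$ is eventually bounded. By Cauchy--Schwarz, so is $\mathbb E(m_n/g)^k$. Finally $\|\Sigma\|/\sigma^2\le g^{-1}\sum_xe^{-|z-x|^2/\sigma^2}$. Hence $\mathbb EA_n(z)^{-k}$ is eventually bounded, uniformly in $z$.

H\"older's inequality now gives $\|\tilde f-c_f\|^2_{L^{q_*}(M)}\le C\|\nabla\tilde f\|^2_{L^{s_*}(M)}\le O_P(1)\sigma^{-2}\E(f)$. Let $F(x)$ be the average of $\tilde f$ on $B(x,\sigma)$. W.h.p.\ $V\ge cnm_n$, by Chebyshev's inequality, and then
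\[
\sigma^{-d}\pi(B(z,\sigma))\le Cm_n^{-2}\Big(\sum_ye^{-|z-y|^2/2\sigma^2}\Big)^2,
\]
which has bounded moments. By the inequalities of Jensen and H\"older, averaging over these balls maps $L^{q'}(M)$ to $L^q(\pi)$ with norm $O_P(1)$ whenever $q<q'$. This bounds $\|F-c_f\|_q$ for $q<q_*$.

Let $g_{\min}$ be the infimum of $g$ over points within $\sigma$ of $X$. It is always at least $e^{-2}$, and w.h.p.\ at least $cm_n$ if $m_n\ge\log^2n$. Since $\sum_{x\in B(z,\sigma)}(f(x)-\tilde f(z))^2\le e^2g\Var_zf$, \eqref{eq:var} gives
\begin{equation}\label{eq:rem2}
\|f-F\|_2^2\le C\frac{\max\deg}{g_{\min}}\E(f)\le C(\log n)^2\E(f)\le n^{-c_0}\sigma^{-2}\E(f).
\end{equation}
Apply \eqref{eq:crude} with $q$ close to $2$.
\end{proof}

\subsection{Cutoff Functions and a Local Maximum Principle}

Given a ball $B$ and a map $\zeta:X\to X$, define
\[
G(x)=\one_B(x)\sum_{y\in X\cap B}P(x,y)|\zeta(x)-\zeta(y)|^2 .
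\]

\begin{lem}\label{lem:cut}
Suppose $\beta\to\infty$ and $\beta=o(\log n)$. Let $z\in M$, $r<r(p(z))$ and $1\le\theta<\infty$. There is a ball $B$ about $z$ such that, w.h.p., some $\zeta$ has $|\zeta(x)-x|\le\sqrt\sigma$ for all $x$, and $\|G\|_\theta\le L^{-2}e^{-\beta r^2}$. For each small $\rho$, w.h.p.\ there is a \emph{bump} $\eta$ with
\[
\one_{B(z,\rho)}\le\eta\le\one_{B(z,2\rho)},\qquad\E(\eta)\le L^{-2}e^{-\beta r^2}.
\]
\end{lem}

\begin{proof}
Choose the chart so that $\kappa r<r_0<r(\ell_+)$ for some $r_0$, and take $B$ inside it. In each $r_0$-component of $\Pi_+$, let $\zeta$ send all points of $Y$ to one of them. Outside the chart let $\zeta(x)=x$. Let $Z_v$ be the largest diameter of a component containing a point with $v(x)=v$, or $0$ if there is none. By (F1), $Z_v$ has exponential tails. So w.h.p.\ no point moves more than $\log^2n/L\le\sqrt\sigma$ in $M$.

If $\zeta(x)\ne\zeta(y)$, then the distance $u$ between $x$ and $y$ in $Y$ exceeds $r_0$. For $\beta\ge1$ this gives $W(x,y)\le Ce^{-\beta r_0^2/\kappa^2}e^{-u^2/\kappa^2}$. Therefore, with $v=v(x)$,
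\[
G(x)\le CL^{-2}e^{-\beta r_0^2/\kappa^2}\sum_{v'\in\mathbb Z^d}N^+_{v'}(1+Z_v+Z_{v'})^2e^{-|v-v'|}.
\]
The sum has all moments, so \eqref{eq:deg} gives $\|G\|_\theta\le O_P(1)L^{-2}e^{-\beta r_0^2/\kappa^2}$. Since $r_0/\kappa>r$, the factor $O_P(1)$ is absorbed. For the bump, let $B(z,3\rho)\subset B$ and take $\eta=\chi\circ\zeta$, where $\chi$ is Lipschitz and $\one_{B(z,4\rho/3)}\le\chi\le\one_{B(z,5\rho/3)}$. Apart from long pairs, $\E(\eta)\le C\|G\|_1$.
\end{proof}

We next pass from averages to individual sample points. Expanding the square gives, for all $\eta,w$,
\begin{equation}\label{eq:ims}
\E(\eta w)=\langle\eta^2w,\Delta w\rangle+\frac1{2V}\sum_{x,y}W(x,y)w(x)w(y)(\eta(x)-\eta(y))^2 .
\end{equation}
Also $\Delta\Phi(u)\le\Phi'(u)\Delta u$ for convex $\Phi$, and in particular $\Delta|u|\le|\Delta u|$.

Fix $B=B(z,2\rho)$, $B'=B(z,\rho)$, $q>2$, and $\theta<\infty$ whose conjugate exponent satisfies $\theta'<q/2$. The next two results are deterministic. They assume that some $\zeta$ moving points by at most $\sqrt\sigma$, and some $S\ge1$, $T_+\in[1,n^2]$ and $T_->0$, satisfy
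\begin{equation}\label{eq:hyp}
\|\one_Bf\|_q^2\le T_+\E(f)+S\|f\|_2^2\ \text{ for all }f,\qquad\|G\|_\theta\le1/T_- .
\end{equation}
For $\lambda\ge0$ write $\Theta=S+T_+\lambda+T_+/T_-$.

\begin{lem}\label{lem:moser}
Assume \eqref{eq:hyp} and fix $q_0\ge q$. Let $u_0,u_1,\ldots:X\to[0,n^4]$ satisfy $\Delta u_j\le\lambda u_{j+1}$ on $B$ and $\|\one_Bu_j\|_{q_0}\le1$. Then for all large $n$,
\[
\max_{X\cap B'}u_0\le(Cq_0\Theta)^{\nu/q_0},
\]
where $\nu$ depends only on $q$ and $\theta$, and $C$ only on $q$, $\theta$ and $\rho$.
\end{lem}

\begin{proof}
Let $b=q/(2\theta')>1$, $q_i=q_0b^i$, $B_i=B(z,\rho+2^{-i}\rho)$ and $J_i=\max(1,\sup_j\|\one_{B_i}u_j\|_{q_i})$. Let $I$ be least with $b^I\ge\log n$. For $i<I$ we have $2^{-i}\ge(\log n)^{-C}\gg\sqrt\sigma$. So there is $\chi:M\to[0,1]$, with Lipschitz constant $C2^i$, such that $\eta=\chi\circ\zeta$ equals $1$ on $B_{i+1}$ and vanishes within $\sqrt\sigma$ of $B_i^c$.

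Put $s=q_i/\theta'>2$ and $w=u_j^{s/2}$. By convexity and H\"older's inequality, the first term of \eqref{eq:ims} is at most
\[
\tfrac s2\lambda\|\one_{B_i}u_j^{s-1}u_{j+1}\|_1\le s\lambda J_i^s .
\]
In the second term, pairs inside $B_i$ contribute at most
\[
C4^i\|\one_{B_i}w^2G\|_1\le C4^iJ_i^s/T_- .
\]
All other contributing pairs are long. They add at most $n^{4s+1}e^{-n^{c_0}}\le1/T_+$, because $s=O(\log n)$. Since $sq/2=q_{i+1}$, applying \eqref{eq:hyp} to $\eta w$ yields
\[
J_{i+1}\le(C^{i+1}q_0\Theta)^{\theta'/q_i}J_i .
\]
Multiply these inequalities, using $J_0=1$ and $\nu=\theta'\sum_ib^{-i}$. Finally $\max_{X\cap B'}u_0\le n^{2/q_I}J_I\le e^{2/q_0}J_I$.
\end{proof}

\begin{cor}\label{cor:band}
Assume \eqref{eq:hyp} and let $\lambda\ge n^{-2}$. Let $u\in\operatorname{span}\{\psi_k:\lambda_k\le\lambda\}$ with $\|u\|_2\le1$, and put $\nu'=\frac12+\nu/q$. Then $\max_{X\cap B'}|u|\le C\Theta^{\nu'}$ for large $n$. If also $\|\one_B(u-c_u)\|_q^2\le T_+\E(u)$ for a constant $c_u$, then
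\[
\max_{X\cap B'}|u-c_u|\le C(T_+\lambda)^{1/2}\Theta^{\nu'} .
\]
\end{cor}

\begin{proof}
Every $f$ in this span has $\|\one_Bf\|_q^2\le\Theta\|f\|_2^2$. For the first claim, apply Lemma \ref{lem:moser} with $q_0=q$ to $u_j=\Theta^{-1/2}|(\Delta/\lambda)^ju|$. For the second, use $\lambda'=\lambda+1/T_+$ in place of $\lambda$, and
\[
u_j=(T_+\lambda\Theta)^{-1/2}|(\Delta/\lambda')^j(u-c_u)| .
\]
The norm condition holds for $j=0$ by assumption, and for $j\ge1$ because $\lambda/\lambda'\le(T_+\lambda)^{1/2}$. By \eqref{eq:crude}, $u_j\le n$ for $j\ge1$. Likewise $u_0\le n$ on $B$, and $u_0$ oscillates by at most $2n^2$ on $X$.
\end{proof}

\subsection{The Diffusive Limits}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
Write $\E_n=\sigma^{-2}\E$. A second moment computation shows that $V/(nm_n)\to Z$, that $\pi\to\pi_m$ weakly, and that
\begin{equation}\label{eq:lln}
\E_n(f)\to Z^{-1}\int a_\infty|\nabla f|^2\qquad\text{for smooth }f .
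\end{equation}
Indeed, each normalized sum over pairs has variance $O(n^{-1}+(nm_n)^{-1})$. Take $\zeta$ to be the identity and define $G$ with $B=M$. Jensen's inequality gives
\[
\|G\|_\theta^\theta\le V^{-1}\sum_{x,y}W(x,y)|x-y|^{2\theta}=O_P(\sigma^{2\theta}).
\]
By Lemma \ref{lem:dense}, or by Lemma \ref{lem:sob}(b) and a finite cover, \eqref{eq:hyp} holds on all of $M$, with $S$, $\sigma^2T_+$ and $(\sigma^2T_-)^{-1}$ all $O_P(1)$.

We use only countably many probabilistic statements. This includes (F4), since convergence of resolvents can be tested on countably many functions. Suppose a conclusion fails by a fixed margin, with probability bounded below along a subsequence. A diagonal argument then selects one failing outcome for each $n$, so that all the limits above hold, every w.h.p.\ statement holds eventually, and every $O_P(1)$ quantity is bounded. It suffices to prove the conclusions along a subsequence of this deterministic sequence.

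\emph{Step 1: compactness.} Let $\|f_n\|_2$ and $\E_n(f_n)$ be bounded. If $m=\infty$, then $\tilde f_n$ is bounded in $W^{1,s_*}(M)$. By Rellich's theorem a subsequence converges to some $f$ in $L^{q'}(M)$, for $2<q'<q_*$. Approximate $f$ in $L^{q'}$ by continuous functions, and use the bound on local averaging together with \eqref{eq:rem2}. This gives $f_n\to f$. If $m<\infty$, the same argument applies on each ball of the cover to the interpolated lattice functions, by \eqref{eq:deg}, \eqref{eq:lattice} and \eqref{eq:rem}. A partition of unity joins the continuous approximations.

\emph{Step 2: the limit form for $m=\infty$.} In Step 1, $\nabla\tilde f_n$ converges weakly to $\nabla f$ in $L^{s_*}$. Hence $\min(A_n,a_\infty)^{1/2}\nabla\tilde f_n$ converges weakly to $a_\infty^{1/2}\nabla f$. By \eqref{eq:sharp} and lower semicontinuity, $\liminf\E_n(f_n)\ge\E_\infty(f)$. Recovery sequences come from \eqref{eq:lln} and the density of smooth functions in $H^1$.

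\emph{Step 3: the limit form for $m<\infty$.} Skorokhod's representation embeds all the $L^2$ spaces isometrically in $L^2[0,1]$, so that convergence becomes norm convergence. Along a subsequence, $\E_n$ then $\Gamma$-converges to a lower semicontinuous quadratic form $\E_*$ \citep[Theorems 8.5 and 11.10]{DM}. By \eqref{eq:lln}, $\E_*(f)\le C\int|\nabla f|^2$ on $H^1$.

For smooth $\chi:M\to[0,1]$, the product rule gives
\[
\E_n(\chi f_n)^{1/2}\le\E_n(f_n)^{1/2}+\sigma^{-1}\Big(\sum_{x,y}\pi(x)f_n(x)^2P(x,y)(\chi(x)-\chi(y))^2\Big)^{1/2}.
\]
The last term is at most $C\|f_n\|_{2\theta'}$. Suppose $f_n$ is bounded in $L^q$ and converges to a smooth $f$, and $\chi=1$ near the support of $f$. Then this term is at most $C\|f_n-f\|_{2\theta'}+o(1)$, which tends to $0$. So recovery sequences for smooth $f$ can be supported near the support of $f$. If $f_n,g_n$ are recovery sequences, the lower bound applied to $f_n\pm g_n$ gives $\E_n(f_n,g_n)\to\E_*(f,g)$. Thus $\E_*(f,g)=0$ for smooth functions with disjoint supports.

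Now work in a chart, where \eqref{eq:couple} holds and $\chi$ is supported. For large $n$ the weight of a pair at distance $u$ in $Y$ lies between the two values $\exp(-\kappa^{\pm3}m^{-2/d}u^2)$. After a dilation, (F4) applies to $\Pi_\pm$ with these weights.

For a lower bound on $\E_*(f)$, restrict $\chi f_n$ to $\Pi_-$, where $f_n$ is a recovery sequence. Since $a>0$, this shows in particular that $\E_*(f)<\infty$ forces $\chi f\in H^1$, and hence $f\in H^1$. For an upper bound, with $f$ smooth and $\chi=1$ near its support, take a recovery sequence on $\Pi_+$. Truncate it to the range of $f$, restrict it to $Y$, and multiply by $\chi$. In both directions, pairs joining the support of $\chi$ to the outside of the chart are negligible.

The charts can be made arbitrarily close to isometries, with $\ell_\pm$ arbitrarily close to $p$. So for each $\kappa_1>1$ there is $\rho_0>0$ such that, for all $z$ and all smooth $f$ supported in $B(z,\rho_0)$,
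\[
\kappa_1^{-1}a\big(mp(z)/\kappa_1\big)\int|\nabla f|^2\le m^2Z\,\E_*(f)\le\kappa_1a\big(\kappa_1mp(z)\big)\int|\nabla f|^2 .
\]
For small $\rho_0$ the form $\E_m$ obeys the same bounds. Hence $\mathcal Q=\E_*-\E_m$ satisfies $|\mathcal Q(f)|\le\eps(z)\int|\nabla f|^2$ for these $f$. By the continuity assumption, $\int\eps(z)\,dz\to0$ as $\kappa_1\downarrow1$.

Let $f$ be any smooth function. Take a smooth partition of unity $\chi_j$, supported in balls of radius $\rho\le\rho_0/10$ with bounded overlap, with $|\nabla\chi_j|\le C/\rho$. Let $c_j$ be the value of $f$ at the $j$th center, and put $f_j=\chi_j(f-c_j)$. Since $\sum_j\mathcal Q(\chi_j,\cdot)=0$,
\[
\mathcal Q(f)=\sum_{j,k}\Big[\mathcal Q(f_j,f_k)+2(c_j-c_k)\mathcal Q(\chi_j,f_k)-\tfrac12(c_j-c_k)^2\mathcal Q(\chi_j,\chi_k)\Big].
\]
Only intersecting supports contribute. Each such term is at most $C_f\rho^d\eps(z)$ in absolute value, for every $z$ in the $j$th ball. So $|\mathcal Q(f)|\le C_f\int\eps$, and $\mathcal Q(f)=0$. By continuity on $H^1$, $\E_*=\E_m$.

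\emph{Step 4: uniform convergence.} Compactness and $\Gamma$-convergence imply spectral convergence \citep{KS}. Thus $\lambda_k/\sigma^2\to\lambda^m_k$, and along a subsequence $\psi_k\to\psi_k^m$ for an orthonormal eigenbasis $(\psi^m_k)$. The $\psi^m_k$ are continuous, by the De Giorgi--Nash theorem. The first claim of Corollary \ref{cor:band}, on a finite cover, gives
\begin{equation}\label{eq:weyl}
\max_{x\in X}\sum_{k:\,\lambda_k\le J\sigma^2}\psi_k(x)^2\le CJ^{2\nu'}\qquad(J\ge1).
\end{equation}
So each $\psi_k$ is bounded, and $\|\psi_k-\psi_k^m\|_{q_0}\to0$ for every finite $q_0$.

Given $z$ and $\delta>0$, choose $B$ so that $|\psi^m_k-\psi^m_k(z)|\le\delta/2$ on it. Apply Lemma \ref{lem:moser} with $u_0=|\psi_k-\psi^m_k(z)|/\delta$, $u_1=1$, $u_2=u_3=\dots=0$ and $\lambda=C\sigma^2/\delta$. This gives
\[
\limsup_n\max_{X\cap B'}|\psi_k-\psi^m_k(z)|\le\delta(Cq_0)^{\nu/q_0},
\]
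where $C$ does not depend on $q_0$. The right side tends to $\delta$ as $q_0\to\infty$. By compactness of $M$, $\max_X|\psi_k-\psi_k^m|\to0$.

Finally $k_t(x,y)=\sum_k(1-\lambda_k)^t\psi_k(x)\psi_k(y)$. Each term converges uniformly. The bound \eqref{eq:weyl} passes to the limit, and makes the tails of both series uniformly small.
\end{proof}

\subsection{The Cluster Tree Limit}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
The spectral theorem gives $\E(P^tg)\le\|g\|_2^2/t$ and $\|P^tg-g\|_2^2\le t\E(g)$. For $p(z)\ne\ell$ put $\delta_z=|r(p(z))^2-r(\ell)^2|$. If $p(z)<\ell$, Lemma \ref{lem:cut} gives bumps at $z$ with $t\E(\eta)\le e^{-\delta_z\beta/2}$ w.h.p.

\emph{Step 1: mass does not leave $U$.} For $b<\ell$ let $U_b$ be the component of $\{p>b\}$ containing $U$. Regularity implies $\mu(U_b\setminus U)\to0$ as $b\uparrow\ell$. Fix $b'<b<\ell$. On the compact set $\partial U_b$ we have $p=b$. Cover it by finitely many balls on which bumps $\eta_j$, supported in $U_{b'}$, equal $1$. Let $\eta=\max(\one_{U_b},\max_j\eta_j)$.

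For large $n$, any pair that straddles $\partial U_b$ is long or lies in one of these balls. So $\E(\eta)\le\sum_j\E(\eta_j)$ apart from long pairs, and $t\E(\eta)\to0$. Since $\|\eta-\one_U\|_2^2\le\mu(U_{b'}\setminus U)+o(1)$, letting $b'\uparrow\ell$ gives
\begin{equation}\label{eq:cons}
\|P^t\one_U-\one_U\|_2\to0 .
\end{equation}

\emph{Step 2: mixing in $U$.} Let $\|g\|_2\le1$ and $u=P^tg$. All estimates are uniform in $g$. For $z\in U$ apply Lemma \ref{lem:sob}(a), with $r(p(z))<r<r(\ell)$ and $B\subset U$. It gives a constant $c_B$ with $\|\one_{B^\circ}(u-c_B)\|_2\to0$. Then $c_B$ is bounded, and Cauchy--Schwarz on $B\setminus B^\circ$ gives $\|\one_B(u-c_B)\|_1\to0$. The constants of intersecting balls differ by $o(1)$.

Given small $\eps>0$, finitely many such balls have a connected union that misses at most $\eps^2$ of the measure of $U$. So one constant $\bar c$ satisfies $\|\one_U(u-\bar c)\|_1\le C\eps+o(1)$, where $C$ depends only on $\mu(U)$. By \eqref{eq:cons}, $\langle u,\one_U\rangle=\langle g,\one_U\rangle+o(1)$. This identifies $\bar c$ up to $C\eps+o(1)$ and proves the first half of (a).

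\emph{Step 3: freezing.} Let $p(z)<\ell$, and let $\rho'<\rho/6$ be small. Let $\tau$ be the exit time of the walk from $B(z,4\rho')$, and put $u(x)=\mathbb E_x(1+1/t)^{-\tau}$. Then $0\le u\le1$, and $\Delta u=-u/t$ in that ball. Take a bump $\eta$ that equals $1$ on $B=B(z,2\rho')$. By \eqref{eq:ims}, $0\le-\|\eta u\|_2^2/t+\E(\eta)$, so
\begin{equation}\label{eq:exit}
\|\one_Bu\|_2^2\le e^{-\delta_z\beta/2}.
\end{equation}
For $x\in B$ we have $P^t(x,B(x,\rho)^c)\le\mathbb P_x(\tau\le t)\le e\,u(x)$. Finitely many such balls cover all but an arbitrarily small part of $\{p<\ell\}$. This completes (a).

\emph{Step 4: every starting point.} Assume (U). For each small $\eps>0$, Lemmas \ref{lem:sob}(b) and \ref{lem:cut} give \eqref{eq:hyp} w.h.p.\ on any small ball $B$ about $z$, with $S$ constant and
\[
T_\pm=T(p(z))e^{\pm\eps\beta}.
\]
They also give the extra hypothesis of Corollary \ref{cor:band}. The exponents $q,\nu,\nu'$ do not depend on $\eps$.

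Let $z\in U$. For small $\eps$ we have $T_+/t\le e^{-\delta_z\beta/2}$. Split $P^tg=\sum_{i\ge0}g_i$ according to the spectral intervals $[0,1/t]$ and $(2^{i-1}/t,2^i/t]$. Then $\|g_i\|_2\le e^{1-2^{i-1}}$. Apply Corollary \ref{cor:band} with $\lambda=2^i/t$, for which $\Theta\le C2^ie^{2\eps\beta}$, and sum over $i$. The oscillation of $P^tg$ on $B'$ is at most
\[
C\exp(-\delta_z\beta/4+2\eps\nu'\beta),
\]
which tends to $0$ for small $\eps$. With (a), this gives $P^tg(x)=\langle g,\one_U\rangle/\mu(U)+o(1)$, uniformly in $x\in X\cap B'$ and $\|g\|_2\le1$. Since $P^tg(x)=\langle k_t(x,\cdot),g\rangle$, the first half of (b) holds on $B'$.

If $p(z)<\ell$, take $u$ from Step 3. By \eqref{eq:exit}, Lemma \ref{lem:moser} applies with $u_0=e^{\delta_z\beta/(2q)}u$, $u_1=u_2=\dots=0$, $\lambda=0$ and $q_0=q$. Thus
\[
\max_{X\cap B'}u\le C\exp\big((2\eps\nu-\delta_z/2)\beta/q\big),
\]
which tends to $0$ for small $\eps$. Finite covers of $A$ and $A'$ finish the proof.
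\end{proof}

\subsection{Sharpness of the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $R^d=\log n/(\omega_d\ell)$. Choose $\ell>p_{\min}$ and $\eps>0$ so that $(1-3\eps)\beta R^2\ge2\log L$ for large $n$. Fix two balls, a distance $\rho>0$ apart, on which $p\le\ell'$ for some $\ell'<\ell$. Each contains $cn/R^d$ disjoint balls of radius $(R+1)/L$.

Sandwich $X$ between Poisson samples $X^-\subset X^+$ of mean sizes $(1\mp\eps')n$, with $\eps'$ small. Independently, each small ball has probability at least $n^{-1+c}$ of containing exactly one point of $X^+$, which belongs to $X^-$ and lies within $1/L$ of the center. So w.h.p.\ the two large balls contain sample points $x$ and $y$ with no other sample point within $R/L$.

Since $\beta$ is bounded below,
\[
1-P(x,x)\le e^{-(1-\eps)\beta R^2}\sum_ue^{-\eps|x-u|^2/\sigma^2}\le C(\log n)L^{-2}e^{-2\eps\beta R^2},
\]
and likewise for $y$. As $R^2\asymp(\log n)^{2/d}$, both walks stay where they started, with probability $1-o(1)$, for all $t\le CL^2e^{C\beta}$. Hence $D_t(x,y)\ge(1-o(1))\pi(x)^{-1/2}\ge n^{1/3}$.
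\end{proof}

\section{Performance Guarantees for Unsupervised Learning}\label{sec:guar}

Throughout this section, $\beta\to\infty$ and (U) holds. We first show that one transition matrix determines the whole cluster tree. Let $\tau(x,y)$ be the first $t\ge1$ with $D_t(x,y)\le1$, and set
\[
\hat h(x,y)=\sup\{\ell:\ T(\ell)\ge\tau(x,y)\}.
\]

\begin{thm}\label{thm:merge}
For every $\rho>0$, the maximum of $|\hat h(x,y)-h(x,y)|$ over $x,y\in X$ with $|x-y|\ge\rho$ tends to $0$.
\end{thm}

\begin{proof}
Fix $\delta>0$. Choose regular levels $\ell_1<\dots<\ell_J$ with gaps in $[\delta/2,\delta]$, $\ell_1\le\delta$ and $\ell_J\ge\max p+4\delta$. Let $t_i=\lfloor T(\ell_i)\rfloor$. Given $x,y$, among any three consecutive levels there is an $\ell_i$ at distance at least $\delta/8$ from both $p(x)$ and $p(y)$. Theorem \ref{thm:tree}(b) applies uniformly to such points, because the compact set $\{p\ge\ell_i+\delta/8\}$ meets finitely many components of $\{p>\ell_i\}$, each in a compact set.

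If $\ell_i<h(x,y)$, then $D_{t_i}(x,y)\to0$, so $\hat h\ge\ell_i$. Otherwise each of the two walks is frozen or mixed in its component, and they do not share a component. Their laws are then asymptotically singular. So $D_{t_i}(x,y)\ge2-o(1)$ and $\hat h\le\ell_i$. It follows that $|\hat h-h|\le3\delta$ for all these pairs, w.h.p.
\end{proof}

We next consider LUND, with its density estimate computed in diffusion distance and its distance to higher density capped at $1$. Fix $\eps>0$.
\begin{enumerate}
\item Compute $\hat p(x)=\pi\{y:D_t(x,y)\le\eps\}$. Order $X$ by decreasing $\hat p$, breaking ties arbitrarily.
\item Let $\rho_t(x)$ be the minimum of $1$ and the diffusion distances from $x$ to all earlier points.
\item Give a new label to the first point and to each \emph{mode}, meaning each $x$ with $\hat p(x)\rho_t(x)>3\eps$.
\item In order, give every other point the label of its $D_t$-nearest earlier point.
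\end{enumerate}

\begin{thm}\label{thm:lund}
Let $t$ have a regular level $\ell$, and suppose $\{p>\ell\}$ has components $U_1,\dots,U_K$, with $1\le K<\infty$. Let $4\eps<\min_k\mu(U_k)$, and let $A_k\subset U_k$ be compact. Then w.h.p.\ there are exactly $K$ modes, all points of $X\cap A_k$ receive the same label, and these labels are distinct.
\end{thm}

\begin{proof}
Identify $x$ with $k_t(x,\cdot)$, and put $e_k=\one_{U_k}/\mu(U_k)$. By Theorem \ref{thm:tree}(b) and a diagonal argument, there is $\eps_n\to0$ with the following property. W.h.p.\ all points of $X\cap A_k$, and all but $\eps_n$ of the $\pi$-mass of $U_k$, lie within $\eps_n$ of $e_k$. These points have $\hat p\ge\mu(U_k)-o(1)>3\eps$.

Let $Z_k$ be the set of points within $\eps+\eps_n$ of $e_k$. Each $Z_k$ has diameter less than $3\eps$, and distinct ones are more than $1$ apart. Two frozen points at Euclidean distance $2\rho$ or more have $D_t\ge2-o(1)$. By Theorem \ref{thm:tree}(a), every diffusion ball of radius $\eps$ therefore holds at most $C\rho^d+o(1)$ of the mass of $\{p<\ell\}$, for each $\rho>0$. So $\hat p=o(1)$ uniformly outside $\bigcup_kZ_k$.

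The first point of $Z_k$ has $\hat p>3\eps$, and all earlier points lie in other sets $Z_j$. It thus has $\rho_t=1$ and is a mode. Every later point of $Z_k$ has $\rho_t<3\eps$ and is not a mode. If such a point has $\hat p>3\eps$, its nearest earlier point lies in $Z_k$. Induction along the order gives the claim.
\end{proof}

Finally, the leading eigenvectors of the same matrix do not separate these clusters.

\begin{cor}\label{cor:eig}
Fix $k$, and let $A$ be a compact subset of one component of $\{p>p_{\min}\}$. Then $\max_{x,y\in X\cap A}|\psi_k(x)-\psi_k(y)|\to0$.
\end{cor}

\begin{proof}
Enlarge $A$ to be connected, and choose $r$ with $r(\min_Ap)<r<r(p_{\min})$. Lemma \ref{lem:cut} gives $k$ bumps with disjoint supports near a minimum of $p$. By the min--max principle, $\lambda_k\le\lambda:=CL^{-2}e^{-\beta r^2}$ w.h.p. At each $z\in A$ we have $T_+\lambda\le e^{-c\beta}$. As in Step 4 of the proof of Theorem \ref{thm:tree}, Corollary \ref{cor:band} shows that $\psi_k$ oscillates by $o(1)$ on a ball about $z$. Chain finitely many such balls; w.h.p.\ each nonempty intersection contains a sample point.
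\end{proof}

If $p$ has finitely many global minima, then $\{p>p_{\min}\}$ is connected. Each fixed normalized eigenvector is then asymptotically constant away from those minima, across all the clusters at once. This gives a rigorous form to the observation of \citet{MM} that diffusion distances can detect structure that the top eigenvectors miss.

\section{Conclusions and Future Work}\label{sec:concl}

The role of diffusion time depends on how the bandwidth compares with the spacing of the sample. At or above that spacing, time enters through $t\sigma^2$ and measures a length. Below it, time enters through \eqref{eq:law} and selects a density level, and exact mesoscopic equilibria appear without any gap between clusters. One condition, (U), governs uniform convergence in all three regimes.

The results are asymptotic, and the range of $\beta$ in Theorem \ref{thm:tree}(b) grows only like a power of $\log n$. We do not claim that these estimators are statistically efficient. Convergence rates, the borderline case $\beta\sim\beta_*$ and the continuity of $a$ are not settled here. Graphs without self-loops and densities with unbounded support would need further arguments.

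\appendix
\section{Completion of the Proof of Lemma \ref{lem:sob}(b)}

Recall that $R^d=\kappa\log n/(\omega_d\ell_-)$ with $\kappa>1$, and that $H=\lceil\log^2n\rceil$. Let $k=\lceil\log n\rceil$. We show that w.h.p.\ every $x\in X\cap B$ is joined to $\xi_{v(x)}$ by an $R$-path within distance $\log^4n$ of $x$.

A ball of radius $R-\sqrt d$ misses $\Pi_-$ with probability $n^{-\kappa+o(1)}$. By a union bound over $\Lambda$, w.h.p.\ every such $x$ is within $R$ of $\Pi_-$. Identify opposite faces of $LQ$. By (F3), w.h.p.\ $\Pi_-\cap LQ$ is a single $R$-component on this torus. Following a path toward a distant point gives an $R$-path in $Y$ from $x$ that leaves $Q(x,6kH)$ before it reaches any face of $LQ$.

Put $s=R/(2\sqrt d)$. Call a lattice point $v$ \emph{bad} if no point of $\Pi_-\cap Q(v,s)$ has an $r_0$-component leaving $Q(v,2H)$. By (F2) this has probability at most $Ce^{-cs}$. These events are independent for lattice points at mutual distance at least $5H$ in the maximum norm. The probability that some cube $Q(v,7kH)$, $v\in\Lambda$, contains $k$ bad points with this separation is at most
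\[
Cn\big((CkH)^de^{-cs}\big)^k .
\]
This tends to $0$, because $s\asymp(\log n)^{1/d}\gg\log\log n$.

For $j\le k$ let $y_j$ be the first point of the path outside $Q(x,6jH)$. The points $v(y_j)$ have the stated separation and lie in $Q(v(x),7kH)$. So one of them, say $v=v(y_j)$, is not bad. Since $H_v\le H$, the witnessing point of $Q(v,s)$ belongs to $\Gamma$. It is within $\sqrt d(s+1)\le R$ of $y_j$. Finally, (F2) at scale $8kH$ joins it to $\xi_{v(x)}$ by an $r_0$-path inside $Q(v(x),16kH)$. Since $r_0\le R$ and $kH=O(\log^3n)$, the concatenated path has the required properties. \qed

\end{document}
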